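# ON THE NUMBER OF ROUNDING STEPS IN DISCRETE BOTTLENECK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete bottleneck problem with $k$ weighted variables, for whose matrix real feasibility implies integral feasibility, can be solved in $k$ rounds of real-valued computation followed by rounding. We study deterministic algorithms that use arithmetic, comparisons and floors, and whose number of steps is bounded in terms of the dimensions alone. If polynomially many numbers are rounded at a time, $\Omega(k)$ rounds are needed for problems with $2k$ variables and $k^2$ constraints, and all $k$ rounds are needed when sufficiently many unweighted variables and constraints are allowed. Without the polynomial limit, exactly $\lceil\log_2(k+1)\rceil$ rounds are necessary and sufficient.

Tamir [14] reduced a class of integer minimax problems, which contains the integral bottleneck flow problems, to a sequence of real-valued problems, one for each variable of positive weight. The value of each problem is rounded, and the result enters the data of the next. We ask whether this sequence can be shortened by an algorithm that sees all the data. Such an algorithm can solve linear programs by itself, using arithmetic and comparisons, so what keeps two real-valued problems apart is the rounding between them. We therefore count rounds of rounding and allow any finite amount of other work.

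Lower bounds for computations with the floor operation are known for problems such as the greatest common divisor [7, 15], where no number of steps independent of the size of the input suffices. That is not the situation here. The parallel lower bounds of [9] concern a model without floors, and the P-completeness of iterated remainders [5] gives only conditional evidence that nested floors are sequential. Floors combined with multiplication are also very powerful: they yield the permanent of an $n\times n$ integer matrix in $O(n^2)$ operations (see [6]).

We prove, for this model and with no unproved hypothesis, that an algorithm rounding polynomially many numbers at a time cannot save even one of the $k$ rounds over the whole class of [14] (Theorem 1). With unrestricted simultaneous rounding the optimal number of rounds is $\lceil\log_2(k+1)\rceil$, and a single constraint already requires that many (Theorems 2 and 3). It also follows that, over this class, the parallel analogue of the conjecture which closes [14] is false.

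The problem is

$$\bar z=\min_x\ \max_{1\le j\le n} d_jx_j,\qquad Ax\ge b,\quad 0\le x\le a,\quad x\text{ integral}. \tag{1}$$

Here $A$ has $m$ rows and $n$ columns, and the data are integers. The first $k\ge1$ variables are *weighted*, meaning $d_j>0$, and $d_j=0$ for $j>k$. We call (1) *admissible* if it is feasible and $A$ satisfies the assumption of [14]: whenever $b'$ and $w$ are integral and the system $Ax\ge b'$, $0\le x\le w$ has a real solution, it has an integral one.

An *algorithm*, for fixed dimensions, is a finite computation tree with rational inputs and constants. A node performs one of the operations $+,-,\times,\div$, or tests a sign, or is a *rounding step*, which takes the floors of a list of numbers already computed. We may assume that each division is preceded by a test showing that the divisor is nonzero. A leaf returns computed numbers, or "yes" or "no".

An *$(r,M)$-algorithm* has at most $r$ rounding steps on each path, and each step rounds at most $M$ numbers ($M\ge1$). The size of the tree is not restricted. Thus, between two rounding steps, the algorithm may solve any finite collection of linear programs built from the data and from earlier results. A strongly polynomial algorithm over these operations has $M$ polynomial in $m$ and $n$. An algorithm *solves* (1) if it returns $\bar z$.

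We write $\{y\}=y-\lfloor y\rfloor$. The letter $t$ always ranges over the factorials $1!,2!,3!,\dots$, and the threshold in the phrase "for large $t$" may depend on all numbers already fixed. In particular, a rational polynomial in $t$ with zero constant term is an integer for large $t$. The *constant term* of a rational function of $t$ refers to its expansion in decreasing powers of $t$. Our first lemma is a form of the known device of making floors polynomial on highly divisible inputs [7, 13, 15].

**Lemma 1.** *Let $\xi(t,u)$ be a vector of rational polynomials in $t$, $1/t$ and $u=(u_1,\dots,u_p)$, and let $\mathcal A$ be an $(r,M)$-algorithm. For each rational $u$, the path of $\mathcal A$ on $\xi(t,u)$ is the same for all large $t$, and the numbers computed are rational functions of $t$. There is an $(r,M)$-algorithm which, given $u$, finds this path and the coefficients of these functions. The numbers it rounds are the constant terms of the numbers rounded by $\mathcal A$.*

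**Proof.** Simulate $\mathcal A$, representing each number as a quotient of polynomials in $t$. The degrees are bounded in terms of $\mathcal A$ and $\xi$. Signs for large $t$ are found by testing coefficients. To round $f(t)$, use polynomial division to write $f=P(t)+c+\delta(t)$, where $P$ is a polynomial, $P(0)=0$, and $\delta(t)\to0$. For large $t$, the floor of $f(t)$ is $P(t)+c-1$ if $c=\lfloor c\rfloor$ and $\delta$ is eventually negative. Otherwise it is $P(t)+\lfloor c\rfloor$. ∎

### A family of hard problems

A *selector* is an acyclic network $G$ with source $s$ and sink $s'$, in which every node and arc lies on an $s$–$s'$ path and all such paths have the same number $L\ge 1$ of arcs. Each arc $e$ has a length $\mu_e(\rho)$, which is an affine function with nonnegative integer coefficients. A number $\rho\in(0,1)$ *selects* the path $\sigma$ if $\sigma$ is the unique longest $s$–$s'$ path at $\rho$. The numbers selecting a given path form an open set.

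The *chain problem* for $G$ and $k$ has as input rational numbers $\alpha_0$ and $\alpha_{je}$, where $1\le j<k$ and $e$ is an arc. Put $\alpha_j(\sigma)=\prod_{e\in\sigma}\alpha_{je}$ and

$$\rho_1=\{\alpha_0\},\qquad \rho_{j+1}=\{\alpha_j(\sigma_j)\rho_j\}, \tag{2}$$

where $\sigma_j$ is the path selected by $\rho_j$. The input is *regular* if each of $\rho_1,\dots,\rho_{k-1}$ selects a path and $\rho_k\ne0,\frac12$. The task is to decide, for regular inputs, whether $\rho_k>\frac12$.

**Lemma 2.** *Let $G$ have $\nu$ nodes and $\eta$ arcs. Suppose that an $(r,M)$-algorithm solves the admissible problems with $k$ weighted variables and*

$$n=2k+(k-1)(\nu-2),\qquad m=(k-1)\eta+2.$$

*Then the chain problem has an $(r,M)$-algorithm. If $G$ is a single arc, it is enough that the given algorithm solve the feasible problems with $n=k$, $m=1$ and $A\ge0$.*

**Proof.** Fix a regular input, let $t$ be large, and put $R=t^{L+1}$. Define functions of $x=(x_1,\dots,x_k)$ by $p_1=t+\alpha_0$ and, for $1\le j<k$,

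$$\begin{aligned}
y_j(s)&=p_j-x_j,\\
y_j(u)&=\max_{e=(u',u)}\big[(t+\alpha_{je})\,y_j(u')+t^{i}\mu_e(p_j-x_j)\big],\\
p_{j+1}&=Rp_j+y_j(s'),
\end{aligned} \tag{3}$$

where $u$ is a node $i\ge1$ arcs away from $s$. Since $t+\alpha_{je}>0$, each $p_j$ is a nonincreasing function of $x_1,\dots,x_{j-1}$. We take the weights $d_j=R^{k-j}$ and the constraint

$$x_k\ge p_k(x). \tag{4}$$

*The optimal value.* Define successively $q_j=\lfloor p_j(q_1,\dots,q_{j-1})\rfloor$, and evaluate (3) at $x=q$. We claim that $p_j-q_j=\rho_j$. This is clear for $j=1$.

Suppose it holds for $j$. Then $y_j(u)$ is a maximum of polynomials in $t$ of degree $i$, one for each path $\sigma$ from $s$ to $u$. The polynomial of $\sigma$ has leading coefficient $\rho_j+\sum_{e\in\sigma}\mu_e(\rho_j)>0$ and constant term $\rho_j\prod_{e\in\sigma}\alpha_{je}$. At $u=s'$ the maximum is therefore attained by $\sigma_j$. Let $\psi(\rho)$ be $\rho$ plus the length of a longest $s$–$s'$ path at $\rho$. We obtain

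$$p_{j+1}=Rq_j+R\rho_j+\psi(\rho_j)t^L+\cdots+\alpha_j(\sigma_j)\rho_j, \tag{5}$$

where the omitted terms are fixed rational multiples of $t^{L-1},\dots,t$. All terms but the last are integers, which proves the claim.

By (5), $(q_{j+1}-Rq_j)/R\to\rho_j\in(0,1)$. Hence $0\le q_{j+1}-Rq_j<R$, so all $q_j$ are positive and $q_j=\lfloor q_k/d_j\rfloor$. An integral $x$ of objective value at most $q_k$ thus satisfies $x\le q$. It violates (4), because $p_k(x)\ge p_k(q)>q_k\ge x_k$. On the other hand, $\bar x=(q_1,\dots,q_{k-1},q_k+1)$ satisfies (4). So the optimal value is $q_k+1$.

*The linear system.* List the $p_j$ and the $y_j(u)$ with $u\ne s,s'$, in an order of evaluation, as $g_1,\dots,g_N$. Here $N=n-k$ and $g_N=p_k$. After substituting for $y_j(s)$ and $y_j(s')$, each $g_i$ is a maximum of expressions

$$\sum_{l<i}\theta_lg_l-\sum_j\theta'_jx_j+\theta'',\qquad \theta_l,\theta'_j\ge0,$$

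whose coefficients are polynomials in $t$ and the input. There are $1+(k-1)\eta$ expressions in all. Introduce an unweighted variable $v_i$ to stand for $t^ig_i$, and write for each expression

$$v_i\ \ge\ \sum_{l<i}t^{i-l}\theta_lv_l-\sum_jt^i\theta'_jx_j+t^i\theta''. \tag{6}$$

Add the constraint $t^Nx_k\ge v_N$, and give every variable the upper bound $t^{N+k(L+1)+1}$. All data are integers for large $t$.

Now replace the constants and bounds by arbitrary integers, take a real solution, and round every $x_j$ up and every $v_i$ down. The right side of (6) becomes an integer and does not increase, so it is at most $\lfloor v_i\rfloor$. The last constraint and the bounds are also preserved. Thus the matrix satisfies the assumption of [14].

A solution of our system has $v_i\ge t^ig_i(x)$ for all $i$, and so satisfies (4). Conversely, $\bar x$ together with $v_i=t^ig_i(\bar x)$ is a real solution within the bounds, and its $v_i$ can be rounded down. Hence the problem is admissible and $\bar z=q_k+1$.

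If $G$ is a single arc, then $p_k$ is affine. Multiplying (4) by $t$ gives one constraint with nonnegative integer coefficients, and the $v_i$ are not needed. A nonnegative matrix satisfies the assumption, since one can take $x=w$.

*Recovering the answer.* The data are polynomials in $t$ and the input, and $q_k$ is a polynomial in $t$ by (5). Lemma 1 supplies its coefficients. If $k=1$, its constant term is $\lfloor\alpha_0\rfloor$, which gives $\rho_1$. If $k>1$, its coefficient of $t^L$ is $\psi(\rho_{k-1})$, and its constant term is $\lfloor\alpha_{k-1}(\sigma_{k-1})\rho_{k-1}\rfloor$. The fixed function $\psi$ is piecewise linear and strictly increasing. So $\rho_{k-1}$, $\sigma_{k-1}$ and $\rho_k$ are found with no further rounding. ∎

### A procedure for removing one round

Nested floors are closely related to groups of triangular matrices modulo their integral subgroups [2], and we work in that setting. Let $P$ be a finite set of positions $(i,j)$, $i>j\ge0$, such that $(i,l),(l,j)\in P$ implies $(i,j)\in P$. The rational matrices $I+X$ with $X$ supported on $P$ form a group $H$.

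A *periodic question* on $H$ is a locally constant yes/no function $\Phi$ on an open subset of $H$, whose domain and values are unchanged under right multiplication by integral members of $H$. An algorithm receives the entries of a matrix and has to be correct only on the domain of $\Phi$.

**Lemma 3.** *Suppose that an $(r,M)$-algorithm, $r\ge1$, answers a periodic question $\Phi$ on $H$. Then there are homomorphisms $\chi_1,\dots,\chi_M:H\to(\mathbb Q,+)$ such that, on every set where they are all constant, $\Phi$ is answered by an $(r-1,M)$-algorithm.*

**Proof.** We shall replace the input $h$ by $g\gamma$, where $\gamma$ is a large integral matrix and $g$ is close to $h$. This preserves the answer. We choose $g$ so that the first round reveals only homomorphisms of $h$.

*Step 1: the matrix $\gamma$.* By padding, assume that every path has a rounding step and that each such step rounds exactly $M$ numbers. Before the first rounding step, every number computed is a rational function of the input. Let $\delta$ bound the degrees of the numerators and denominators, and put $D=2M\delta$.

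Order $P$ by nondecreasing $i-j$, and let $\gamma\in H$ have the entry $t^{(D+1)^l}$ in the $l$th position. Call $g=I+X$ *bounded* if $X$ is supported on $P$ and its entries are rational polynomials in $1/t$. For such $g$ and $(i,j)\in P$, the entry

$$(g\gamma)_{ij}=\gamma_{ij}+g_{ij}+\sum_{j<l<i}g_{il}\gamma_{lj}$$

has leading term $\gamma_{ij}$. Moreover, distinct monomials of degree at most $D$ in the entries $\gamma_{ij}$, $(i,j)\in P$, are distinct powers of $t$. We conclude:

$(*)$ If $f\ne0$ has numerator and denominator of degree at most $D$, and $g$ is bounded, then $f(g\gamma)$ and $f(\gamma)$ are defined and have the same nonzero leading term.

In particular, for large $t$ all inputs $g\gamma$ lead to the same first rounding step. Let $f_1,\dots,f_M$ be the functions rounded there, and let $U$ be their span over $\mathbb Q$.

*Step 2: the homomorphisms.* For $f\in U$ and $h\in H$, expand

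$$f(h\gamma)-f(\gamma)=\sum_{i\le B}\kappa_i(f;h)\,t^i, \tag{7}$$

with $B\ge0$ independent of $f$ and $h$. The denominator of $f(h\gamma)$ has a leading coefficient that does not depend on $h$. Hence each $\kappa_i(f;h)$ is a polynomial in $h$, and (7) remains valid as a formal expansion when $h$ is replaced by a bounded matrix. Each $\kappa_i$ is linear in $f$.

Let $U_i$ consist of those $f\in U$ with $\kappa_j(f;\cdot)=0$ for all $j>i$. Then $U_0\subseteq\dots\subseteq U_B=U$.

We claim that $\kappa_i(f;\cdot)$ is a homomorphism when $f\in U_i$. For fixed $h\in H$, the function $f^h(Y)=f(hY)-f(Y)$ has numerator and denominator of degree at most $D$, since the entries of $hY$ are affine in those of $Y$. We have

$$f(hh'\gamma)-f(\gamma)=f^h(h'\gamma)+f^{h'}(\gamma).$$

The expansion of $f^h(\gamma)$ has degree at most $i$. By $(*)$, its coefficient of $t^i$ equals that of $f^h(h'\gamma)$. Therefore $\kappa_i(f;hh')=\kappa_i(f;h)+\kappa_i(f;h')$, as claimed.

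For $f\in U_i$, $i\ge1$, let $\Lambda_{i,f}(X)$ be the linear part of $\kappa_i(f;I+X)$. A polynomial homomorphism whose differential vanishes at $I$ has zero differential everywhere, and so is zero. Thus $\Lambda_{i,f}=0$ implies $f\in U_{i-1}$.

Choose a basis of $U_0$ and extend it successively to bases of $U_1,\dots,U_B$. Say that the functions chosen at stage $i$ have *level* $i$. For each $i\ge1$, the forms $\Lambda_{i,f}$ of the basis functions of level $i$ are linearly independent.

*Step 3: the matrix $g$.* Put

$$g=(I+t^{-B}X_B)\cdots(I+t^{-1}X_1)\,h,$$

where the $X_i$ are supported on $P$. Let $f$ be a basis function of level $i\ge1$, and consider the constant term of

$$f(g\gamma)-f(\gamma)=\sum_{j\le i}\kappa_j(f;g)t^j.$$

The terms with $j<0$ contribute nothing. A term with $0\le j<i$ contributes a polynomial in $h,X_1,\dots,X_j$. For $j=i$, Step 2 gives

$$\kappa_i(f;g)=\kappa_i(f;h)+\sum_l\kappa_i(f;I+t^{-l}X_l).$$

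So the whole constant term is $\Lambda_{i,f}(X_i)$ plus a polynomial in $h,X_1,\dots,X_{i-1}$. By linear independence we can choose $X_1,\dots,X_B$ in turn, as polynomials in $h$, so that it vanishes for every basis function of positive level.

For $f$ of level $0$, the constant term is the homomorphism $\kappa_0(f;h)$. By linearity, the constant term of $f_l(g\gamma)$ is $c_l+\chi_l(h)$, $l=1,\dots,M$, where $c_l$ is a fixed rational number and $\chi_l$ is a homomorphism.

*Step 4: the new algorithm.* Let $h$ be in the domain of $\Phi$. Since $\gamma$ is integral and $g\to h$, we have $\Phi(g\gamma)=\Phi(g)=\Phi(h)$ for large $t$. Lemma 1, applied to $\xi(t,h)=g\gamma$, gives an $(r,M)$-algorithm for $\Phi$ whose first rounding step rounds the numbers $c_l+\chi_l(h)$. On a set where the $\chi_l$ are constant, this step can be replaced by a list of constants. ∎

We shall end each induction with the following observation:

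$(**)$ An algorithm without rounding, whose inputs are affine functions of a rational number $c$, cannot decide whether $\{c\}>\frac12$ for all $c\notin\frac12\mathbb Z$.

Indeed, it follows the same path for all sufficiently large $c$.

### The lower bounds

The next lemma stores a large table in the digits of $\alpha_0$, so that (2) becomes a pointer-following problem of the kind used for round hierarchies in [11].

**Lemma 4.** *Suppose that exactly $F$ paths of $G$ can be selected, and that $M<F^\ell$ for an integer $\ell\ge1$. Then an $(r,M)$-algorithm for the chain problem has $r\ge k/\ell$.*

**Proof.** Let $W_k$ be the set of words of length less than $k$ whose letters are these $F$ paths. The *table problem* of depth $k$ has input $\lambda\in\mathbb Q^{W_k}$. It is defined like the chain problem, with (2) replaced by

$$\rho_j=\{\lambda(\sigma_1\cdots\sigma_{j-1})\}.$$

We first reduce it to the chain problem. Take distinct powers of two $n_{je}$. For a word $\pi=\sigma_1\cdots\sigma_i$, put $n(\pi)=\sum_{j\le i}\sum_{e\in\sigma_j}n_{je}$. Different words give different sums. Set

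$$\alpha_{je}=t^{n_{je}},\qquad \alpha_0=\sum_{\pi\in W_k}\lambda(\pi)\,t^{-n(\pi)}.$$

The multipliers $\alpha_{je}$ are integers. So once the chain has selected the letters of $\pi$, its next value is $\{t^{n(\pi)}\alpha_0\}$. For large $t$, the number $t^{n(\pi)}\alpha_0$ is an integer plus $\lambda(\pi)+O(1/t)$. Hence a regular table gives, for large $t$, a regular chain with the same selections and the same answer. By Lemma 1, the table problem has an $(r,M)$-algorithm.

We show by induction on $k$ that this forces $r\ge k/\ell$. Fix the entries on words of length less than $k-1$ so that they select paths, and put all other entries equal to $c$. Then $(**)$ gives $r\ge1$, which settles the case $k\le\ell$.

Let $k>\ell$. The additive group $\mathbb Q^{W_k}$ is a group $H$ with all positions of $P$ in column $0$, and the table problem is a periodic question on it. Lemma 3 gives homomorphisms $\chi_1,\dots,\chi_M$, which here are linear forms.

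For each of the $F^\ell$ words $\pi$ of length $\ell$, let $V_\pi$ be the space of tables supported on words beginning with $\pi$. Let $V'$ be the common kernel of the $\chi_l$ in $\bigoplus_\pi V_\pi$. Then $V'$ projects onto some $V_\pi$. Otherwise $V'$ would be annihilated by $F^\ell$ nonzero forms with disjoint supports, although its codimension is at most $M$.

Fix such a $\pi$ and a linear right inverse $\iota:V_\pi\to V'$ of the projection. Fix also a table $\lambda^0$, supported on words shorter than $\ell$, for which the first $\ell$ selections spell $\pi$. The $\chi_l$ are constant on the tables $\lambda^0+\iota(\lambda)$, $\lambda\in V_\pi$. Such a table has the same answer as $\lambda$, viewed as a table of depth $k-\ell$. Lemma 3 and the induction hypothesis give $r-1\ge(k-\ell)/\ell$. ∎

**Theorem 1.** *Suppose that an $(r,M)$-algorithm solves all admissible problems with $k$ weighted variables, $n$ variables and $m$ constraints.*

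*(a) If $n=2k$, $m\ge(k-1)F+2$ and $M<F^\ell$, where $F$ and $\ell$ are positive integers, then $r\ge k/\ell$. In particular, if $k\ge2$, $n=2k$, $m=k^2$ and $M\le k^C$ for an integer $C$, then $r\ge k/(C+1)$.*

*(b) There are absolute constants $\varepsilon>0$ and $n_0$ such that, if $m=n\ge\max(n_0,k^2)$ and $M\le n^{\varepsilon\log n}$, then $r\ge k$.*

**Proof.** Zero rows and unweighted zero columns may be added to an admissible problem. So it suffices to give suitable selectors and to apply Lemmas 2 and 4.

For (a), take $F$ parallel arcs from $s$ to $s'$, with

$$\mu_e(\rho)=2Fe\rho+F^2-e(e-1),\qquad e=1,\dots,F.$$

Since $\mu_{e+1}-\mu_e=2(F\rho-e)$, arc $e$ is selected when $(e-1)/F<\rho<e/F$. The last assertion of (a) is the case $F=k$, $\ell=C+1$.

For (b) we use a theorem of Carstensen [3] (see also [10], and [4, Theorem 1 and its proof] for the present form). For every large $\nu$ there is an acyclic network on $\nu$ nodes, with arc lengths that are rational affine functions of a parameter, in which $\nu^{\Omega(\log\nu)}$ different $s$–$s'$ paths are each the unique shortest path for some parameter value.

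Take $\nu=\lfloor n^{1/6}\rfloor$ and delete everything that lies on no $s$–$s'$ path. Number the nodes in topological order, and replace each arc $(i,j)$ by a path of $j-i$ arcs with the same total length. All $s$–$s'$ paths now have equally many arcs. Negate the lengths, and change the parameter affinely so that the relevant values lie in $(0,1)$. Then clear denominators and add the same large multiple of $\rho+1$ to every length.

The result is a selector with at most $\sqrt n$ nodes and at most $\sqrt n$ arcs. For a suitable $\varepsilon$ and large $n$, it has $F>n^{\varepsilon\log n}$. Since $k\le\sqrt n$, the problems of Lemma 2 have at most $n$ variables and $n$ constraints. Apply Lemma 4 with $\ell=1$. ∎

When $M$ is unrestricted we use commutators instead of dimensions. The argument is modelled on the proof that solving a polynomial equation requires nested radicals (see [1]).

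**Theorem 2.** *For every $M$, an $(r,M)$-algorithm that solves all feasible problems with $n=k$, $m=1$ and $A\ge0$ has $r\ge\lceil\log_2(k+1)\rceil$.*

**Proof.** By Lemma 2, the chain problem for a single arc has an $(r,M)$-algorithm. Write this chain as $\tilde\rho_0=1$ and $\tilde\rho_{j+1}=\{\alpha_j\tilde\rho_j\}$, $0\le j<k$.

Index rows and columns by $0,\dots,k$, and let $H_\ell$ be the group with $P=\{(i,j): i-j\ge\ell\}$. For $h\in H_1$, write $h^{-1}=I-\lambda$ and put

$$\rho_0=1,\qquad \rho_j=\Big\{\sum_{i<j}\lambda_{ji}\rho_i\Big\},\quad j=1,\dots,k.$$

This is the unique vector with $\rho_0=1$ and $0\le\rho_j<1$ for $j\ge1$ such that $h^{-1}\rho$ is integral. It is therefore unchanged when $h$ is multiplied on the right by an integral member of $H_1$. The *matrix problem* asks whether $\rho_k>\frac12$, given that no $\rho_j$ is zero and $\rho_k\ne\frac12$. It is a periodic question on $H_1$.

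We reduce it to the chain problem. Let $T_j=t^{2^{k-j}}$, so that $T_j=T_{j+1}^2$, and set

$$\alpha_j=T_{j+1}+\sum_{l>j}\frac{\lambda_{lj}}{T_{j+2}\cdots T_l},\qquad c_{lj}=\sum_{i<j}\lambda_{li}\rho_i,$$

where an empty product is $1$. We claim that

$$\tilde\rho_j=\rho_j+\sum_{l>j}\frac{c_{lj}}{T_{j+1}\cdots T_l}+O(1/T_j). \tag{8}$$

This is trivial for $j=0$. If it holds for $j<k$, then

$$\alpha_j\tilde\rho_j=T_{j+1}\rho_j+\sum_{l>j}\frac{c_{l,j+1}}{T_{j+2}\cdots T_l}+O(1/T_{j+1}).$$

The first term is an integer for large $t$. The term $l=j+1$ has fractional part $\rho_{j+1}\ne0$, and the remaining terms tend to zero. This gives (8) for $j+1$. Thus $\tilde\rho_j\to\rho_j$ for all $j$. Since $\lambda$ is a polynomial in $h$, Lemma 1 yields an $(r,M)$-algorithm for the matrix problem.

Let $E_{ij}$ denote the matrix units, and let $h_0=I+\frac12\sum_{0<j<k}E_{j0}$. Define $\Phi(h)$ as the answer to the matrix problem for $h_0h$. This is a periodic question on every $H_\ell$.

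The group $H_{2\ell}$ is generated by the matrices $I+cE_{ij}$ with $i-j\ge2\ell$. Each of these is the commutator of $I+cE_{i,j+\ell}$ and $I+E_{j+\ell,j}$, which lie in $H_\ell$. So every homomorphism $H_\ell\to\mathbb Q$ vanishes on $H_{2\ell}$. Applying Lemma 3 $r$ times, we obtain an algorithm without rounding that answers $\Phi$ on $H_{2^r}$.

If $2^r\le k$, this group contains $h=I+cE_{k0}$ for every rational $c$. For $h_0h$ we then have $\rho_1=\dots=\rho_{k-1}=\frac12$ and $\rho_k=\{c\}$, contradicting $(**)$. Hence $2^r\ge k+1$. ∎

### Two procedures for finding $\bar z$

We now show that Theorems 1(b) and 2 are exact. The following lemma uses the block reduction of Seysen [12].

**Lemma 5.** *For a rational lower unitriangular matrix $g$ of order $N$, there is a unique integral lower unitriangular $\gamma$ such that all entries of $g\gamma$ below the diagonal lie in $[0,1)$. It can be found with $\lceil\log_2N\rceil$ rounding steps.*

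**Proof.** Existence and uniqueness follow by determining each column of $\gamma$ from the top down. For $N>1$, split $g$ into diagonal blocks $g_1,g_2$ of orders $\lceil N/2\rceil,\lfloor N/2\rfloor$, and a lower left block $e$. Find the matrices $\gamma_1,\gamma_2$ for $g_1,g_2$ concurrently, and put $u_i=g_i\gamma_i$. In one more step, round $Y=u_2^{-1}e\gamma_1$ entrywise. Then

$$g\begin{pmatrix}\gamma_1&0\\-\gamma_2\lfloor Y\rfloor&\gamma_2\end{pmatrix}=\begin{pmatrix}u_1&0\\u_2\{Y\}&u_2\end{pmatrix}.$$

The unitriangular matrix on the right has entries in $[0,N]$. The integral factor that completes its reduction therefore has entries bounded in terms of $N$ alone. It is found by testing finitely many candidates, with no rounding. ∎

**Theorem 3.** *For all $k,m,n$, the admissible problems are solved by a $(k,k+2)$-algorithm. They are also solved by a $(\lceil\log_2(k+1)\rceil,M)$-algorithm, for some $M$ depending only on the dimensions.*

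**Proof.** Sort the weights so that $d_1\ge\dots\ge d_k$, and let $\bar q_j=\lfloor\bar z/d_j\rfloor$. Call an integral vector $q=(q_1,\dots,q_k)$ *feasible* if the constraints of (1), together with $x_j\le q_j$ for $j\le k$, have a real solution. This is tested without rounding. By admissibility, $\bar z$ is the least value of $\max_jd_jq_j$ over the feasible members of any list of integral vectors containing $\bar q$. So it suffices to produce such a list.

Let $z_j(q_1,\dots,q_{j-1})$ be the value of the linear program

$$\begin{aligned}
\min z:\quad &Ax\ge b,\quad 0\le x\le a,\\
&x_i\le q_i,\quad d_iq_i\le z\quad(i<j),\qquad d_ix_i\le z\quad(j\le i\le k).
\end{aligned}$$

At $q=\bar q$ we have $z_j\le\bar z$. Admissibility gives an integral solution with $x_i\le\bar q_i$ for $i<j$ and $x_i\le\lceil z_j/d_i\rceil$ for $j\le i\le k$. Hence $\bar z\le z_j+d_j$, and

$$\bar q_j-\lfloor z_j(\bar q_1,\dots,\bar q_{j-1})/d_j\rfloor\ \text{ is }0\text{ or }1. \tag{9}$$

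This is the argument of [14], and the first procedure is a rearrangement of the one given there. Round 1 computes $\lfloor z_1/d_1\rfloor$. After round $j$ we know $\bar q_1,\dots,\bar q_{j-1}$ and the floor $u$ in (9). Put $z=(u+1)d_j-1$. Then $\bar q_j=u$ exactly when the vector $(\lfloor z/d_i\rfloor)_{i\le k}$ is feasible. In round $j+1$ we round the $k$ numbers $z/d_i$. In the same step we round $z_{j+1}/d_{j+1}$ for each of the two candidates for $\bar q_j$ that makes it finite. After round $k$, two candidates for $\bar q$ remain.

The second procedure is as follows.

*Step 1.* For each $j$, list the basic feasible solutions of the dual of the program defining $z_j$. They do not depend on $q$. Their objective values are affine functions of $q_1,\dots,q_{j-1}$, and $z_j$, when finite, equals one of them.

*Step 2.* Form all recursions

$$q_j=\Big\lfloor\theta_{j0}+\sum_{0<i<j}\theta_{ji}q_i\Big\rfloor,\qquad j=1,\dots,k,$$

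in which the $j$th expression is one of these functions divided by $d_j$, plus $0$ or $1$. By (9), one of the recursions generates $\bar q$.

*Step 3.* For each recursion, let $g$ be the lower unitriangular matrix of order $k+1$ with $g_{j0}=\theta_{j0}$ and $g_{ji}=-\theta_{ji}$ for $0<i<j$. Column $0$ of the matrix $\gamma$ of Lemma 5 is $(1,-q_1,\dots,-q_k)$. Compute all these matrices concurrently.

Only Step 3 involves rounding, and it takes $\lceil\log_2(k+1)\rceil$ rounds. ∎

The second procedure rounds exponentially many numbers, and this is unavoidable. For $n=2k$ and $m=k^2$, Theorem 1(a) gives $M\ge k^{k/r-1}$, which is $2^{\Omega(k)}$ when $r=O(\log k)$.

We turn last to the conjecture in [14] that a parametric algorithm for the real-valued problem can be adapted to the integral problem within the same time bound. Call (1) a *serial problem* if it has weighted variables $x_1,\dots,x_k$, unweighted variables $v_1,\dots,v_k$, and, apart from the bounds, the constraints

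$$\begin{gathered}
v_1\ge b_0,\qquad Q_kx_k-v_k\ge b_k,\\
v_{j+1}\ge P_{je}v_j-Q_{je}x_j+b_{je}\qquad(1\le j<k,\ 1\le e\le k),
\end{gathered}$$

where all $P_{je}$, $Q_{je}$ and $Q_k$ are nonnegative. We use deterministic parallel machines with unit-cost arithmetic, comparisons and floors, and measure the worst-case time as a function of $k$.

**Corollary.** *With polynomially many processors, the real-valued version of a feasible serial problem can be solved in time $O(\log^4k)$, while the integral version requires time $\Omega(k)$.*

**Proof.** A computation with $k^C$ processors and $T$ steps unrolls into a $(T,k^C)$-algorithm. The problems used for Theorem 1(a), with $F=k$, are serial. Hence $T\ge k/(C+1)$.

Let $z^*$ be the real optimum. To test whether $z^*\le z$ for a given $z\ge0$, put $x_j=\min(a_j,z/d_j)$ and compute the least possible values

$$v_1=\max(0,b_0),\qquad v_{j+1}=\phi_j(v_j):=\max\big(0,\ \max_e(P_{je}v_j-Q_{je}x_j+b_{je})\big).$$

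Then check the upper bounds and the remaining constraint.

Each $\phi_j$ is convex and nondecreasing, with at most $k$ breakpoints. Under composition of such functions the numbers of breakpoints at most add, so every composition of consecutive $\phi_j$ is the maximum of at most $k^2+1$ lines. To compose two such maxima, compose their lines in pairs and discard duplicate and redundant lines. Redundancy is detected by examining triples of lines, so this takes parallel time $O(\log k)$. By doubling, all the $v_j$ are found in time $O(\log^2k)$.

The slopes of the lines do not depend on $z$, so each comparison in this test is affine in $z$, given the earlier outcomes. We may therefore apply Megiddo's parametric method [8]. After testing $z=0$, maintain an interval $(z',z'']$ containing $z^*$, starting with $(0,\max_j d_ja_j]$, and run the test symbolically on its interior. At each step, test the roots of all pending comparisons concurrently, and shrink the interval until no root lies inside. At the end the outcome is constant on $(z',z'')$. It is negative since $z'<z^*$, and so $z^*=z''$. The total time is $O(\log^4k)$. ∎

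The conjecture thus fails for parallel time over the class considered in [14]. Our results do not decide it for sequential time or for flow problems. The hard matrices are not totally unimodular, and the hard data are very long integers, so the bounds do not apply to algorithms whose number of steps may grow with the length of the data. We leave open whether the exact bound $k$ of Theorem 1(b) persists, for polynomial $M$, when there are only $O(k)$ variables and polynomially many constraints.
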